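# Collaborative Scoring by Polls and Audits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $n$ players want to learn their binary opinions of $n$ objects, sharing their evaluations on a public bulletin board, and that a fixed set of at most $n/(3B)$ players is dishonest. Gilbert, Guerraoui, Malakouti Rad and Zadimoghaddam showed that $O(B\log^{O(1)} n)$ evaluations per player suffice for asymptotically optimal predictions. We give a short proof of this theorem using a different protocol.

With high probability, each honest player's error is at most a constant times the least diameter of a set of at least $n/B$ players containing it. The protocol takes $O(B\log^3 n+\log^5 n)$ rounds. It uses no recursion, clustering step or earlier scoring algorithm, and the only result we quote is the Chernoff bound.

**Keywords:** collaborative filtering, Byzantine players, random sampling

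## 1. INTRODUCTION

Picture a festival jury with more films than any member can watch. Each juror would like to know her own opinion of every film, and can hope to infer it from jurors of similar taste. To find those jurors, the whole jury might attend a few common screenings. But which films are worth screening? A film on which every like-minded group is nearly unanimous teaches nothing about who should trust whom. The useful films are those that divide a group which has agreed so far.

This paper turns that observation into a protocol for *collaborative scoring*. The main point of the analysis is that a few common screenings suffice, because the jury cannot be divided too often.

**Dishonest players.**
Some participants may lie about their opinions, and may coordinate their lies. Gilbert, Guerraoui, Malakouti Rad and Zadimoghaddam [10, Theorem 14] showed that up to $n/(3B)$ such players can be tolerated with $O(B\log^{O(1)} n)$ evaluations, or *probes*, per player. Their proof has several layers. A recursive algorithm handles groups with identical preferences. A second algorithm, built on the first, handles groups of small diameter. That algorithm is run on a sample, and its output is used to cluster the players. The first two layers are imported from [1, 2] and must then be reconsidered in the presence of liars.

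**Our results.**
We prove the guarantee of that theorem for a new protocol. The model has $n$ players, $n$ objects, binary preferences and a bulletin board. At most $n/(3B)$ players, chosen before the execution, are dishonest.

- *Accuracy:* With high probability, every honest player $p$ makes at most $405D_p$ errors, where $D_p$ is the least diameter of a set of at least $n/B$ players containing $p$.
- *Cost:* The protocol takes $O(B\log^3 n+\log^5 n)$ rounds, with at most one probe per player in each round.

The accuracy bound is the player-by-player one required by [10, Definition 1]. The analysis in [10, Lemma 12] uses a single diameter for everyone, and so bounds the error in terms of $\max_q D_q$. We make no claim about the particular protocol of [10].

Our protocol scans the objects, *polling* a few random players on each. If the poll divides no player's current neighborhood, everyone adopts the opinion of their neighbors. Otherwise the object is *contested*, and with a certain probability it is *audited*: everyone probes it, and neighborhoods are updated. The final neighborhoods then vote on the remaining contested objects. Neighborhoods thus depend only on objects that everyone has probed, so no preferences need to be reconstructed in order to find them. A single sampling argument (Lemma 5) shows that there are only $O(B\log n)$ audits.

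**Roadmap.**
Sections 2 and 3 give the model and the problem, and Section 4 discusses earlier work. Section 5 supplies two standard tools. Section 6 analyzes the protocol under an honest leader. Section 7 removes that assumption and proves the main theorem, and Section 8 concludes.

## 2. BASIC MODEL

We use the model of [10]. There are $n\ge2$ players and $n$ objects. Player $p$ has a fixed, initially unknown preference vector $v(p)\in\{0,1\}^n$. Nothing is assumed about these vectors. In each synchronous round, a player $p$ may probe one object $j$, learning $v(p)_j$, and may write to and read a public bulletin board. Posts are attributed to their authors, and everyone sees the same board at the end of a round.

A parameter $B\ge1$ is known to all. A set of at most $n/(3B)$ players, fixed before the execution, is dishonest. These players may collude, know all preferences, and see the honest posts of a round before writing their own. They cannot alter honest posts or foresee the coins of honest players. A missing or malformed post is read as a fixed default value.

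## 3. COLLABORATIVE SCORING

Each honest player $p$ must output an estimate $w(p)$ of $v(p)$. Write $|x-y|$ for Hamming distance, and let $D(P)=\max_{q,r\in P}|v(q)-v(r)|$ be the diameter of a set $P$ of players. Put
$$D_p=\min\{D(P): p\in P,\ |P|\ge n/B\}.$$
The sets $P$ in this minimum may contain dishonest players.

**Definition 1** (after [10]). *A protocol is asymptotically optimal with respect to budget $B$ if there is an absolute constant $c$ such that, for all preference vectors and every honest player $p$, we have $|w(p)-v(p)|\le cD_p$ with probability at least $1-1/n$.*

The name is explained by a worst-case lower bound for protocols with $B$ probes [10, Claim 2], which we do not need. The task is to meet Definition 1 with $O(B\log^{O(1)}n)$ probes per honest player.

## 4. RELATED WORK

Awerbuch et al. [2] solved the problem for groups with identical preferences, and Alon et al. [1] treated groups of arbitrary diameter. Both already use the idea of probing only where the surviving candidates disagree. The selection procedure in Section 5.2 is the RSelect procedure of [1].

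The closest work is that of Gilbert et al. [10], and we keep several of their ideas. We compare players on objects sampled at a rate of about $(\log n)/D$, try geometrically many rates, and let similar players vote. We also take randomness from elected leaders and select among the resulting candidates. What we replace is the core that finds similar players. For one rate and one leader, it costs $O(B\log^{3.5}n)$ probes in [10, Lemma 11] and $O(B\log n)$ here.

Nisgav and Patt-Shamir [11] later gave reconstruction algorithms with improved probe complexity, one of which is more resilient to players with unusual tastes. We know that work only in summary, and claim no priority for player-by-player accuracy when everyone is honest. Azar, Nisgav and Patt-Shamir [3] treat non-binary grades. Christiano [6] and Steinhardt, Valiant and Charikar [12] tolerate adversarial majorities, but with different objectives: regret and the curation of good items, respectively.

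Our other ingredients also have precedents. Querying in a region of disagreement goes back to Cohn, Atlas and Ladner [8], and requesting labels at random is the basis of label-efficient prediction [5]. Bresler, Chen and Shah [4] mix random exploration with steps in which users explore jointly. The proof of Lemma 5 applies the sampling technique of Clarkson and Shor [7]. Section 7.1 is one round of Feige's lightest-bin protocol [9].

## 5. BACKGROUND

### 5.1 Concentration

Let $Z$ be a sum of independent 0/1 variables, and let $0<\delta\le1$. The Chernoff bounds state that
$$\Pr[Z\ge(1+\delta)\mu]\le e^{-\delta^2\mu/3}\quad\text{if }\mathbb EZ\le\mu,$$
$$\Pr[Z\le(1-\delta)\mu]\le e^{-\delta^2\mu/2}\quad\text{if }\mathbb EZ\ge\mu.$$
Set $L=\lceil1200\ln n\rceil$. We call an event *negligible* if its probability is at most $e^{-L/120}$, which is at most $n^{-10}$.

### 5.2 Choosing Among Candidates

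Suppose that player $p$ has at most $K$ distinct candidate vectors. For each pair of candidates, it probes $L$ objects drawn independently and uniformly from those on which the two differ. It eliminates a candidate that is wrong on at least $2L/3$ of these probes. After testing all pairs, it outputs any survivor, or an arbitrary vector if there is none. This takes at most $K^2L$ probes.

**Lemma 2.** *Except with probability $2Kn^{-10}$, the output has at most three times as many errors as the best candidate.*

*Proof.* Let $u^*$ be the best candidate and $u$ another. Where they differ, exactly one is wrong. Say that $u^*$ is wrong on $a$ of these objects and $u$ on $b$ of them, and that both are wrong on $c$ other objects.

Since $a\le b$, this comparison eliminates $u^*$ with probability at most $e^{-L/54}$ (take $\mu=L/2$ and $\delta=1/3$). If $u$ has more than three times as many errors as $u^*$, then $b+c>3(a+c)$, so $b>3a$. For $u$ to survive, $u^*$ must be wrong on more than $L/3$ of the probes. This has probability at most $e^{-L/108}$ (take $\mu=L/4$ and $\delta=1/3$). A union bound over $u$ finishes the proof. $\square$

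## 6. BASIC PROTOCOL

In this section a designated honest *leader* makes all random choices, drawing and posting each one only when it is needed. Up to $n/(3B)$ of the other players may be dishonest.

### 6.1 Preliminaries

Let $s=\lceil n/B\rceil$, so that at most $s/3$ players are dishonest. If $s<L$, then $n<BL$, and everyone can simply probe every object. We therefore assume $s\ge L$ and put $k=\lfloor s/L\rfloor$. Then
$$s/k\ge L\qquad\text{and}\qquad n/k\le 2BL.$$

To *poll* a list of at most $k$ objects, the leader gives each player an independent uniform number in $\{1,\dots,k\}$. A player with number $i$ is *assigned* to the $i$-th object of the list, if there is one. It probes that object and posts the result. A set $N$ of players *backs* the bit $b$ on object $j$ if more than $s/(2k)$ members of $N$ are assigned to $j$ and post $b$.

To *audit* an object, every player probes it and posts the result. Let $S$ be the set of objects audited so far. The *neighborhood* $N(p)$ consists of the players whose posted audit results differ from those of $p$ on at most $2L$ objects of $S$. Anyone can compute $N(p)$ from the board, whether or not $p$ is honest.

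### 6.2 Overview

The protocol Scan, shown in Figure 1, has an audit rate $\rho\in\{1,\frac12,\frac14,\dots\}$. It produces a candidate vector $u(p)$ for each player $p$.

---

**algorithm** Scan($\rho$)

Initially no object is processed, and the sets $S$ (audited) and $C$ (contested) are empty.

1. While unprocessed objects remain, poll the first $k$ of them, or all of them if fewer remain. Then process the polled objects $j$ in order:
   - (a) If there is no player $r$ for which $N(r)$ backs both bits on $j$, then each player $p$ sets $u(p)_j=1$ if $N(p)$ backs $1$ on $j$, and $u(p)_j=0$ otherwise.
   - (b) Otherwise add $j$ to $C$. The leader tosses a coin with heads probability $\rho$. On heads, audit $j$ and add it to $S$; each player $p$ sets $u(p)_j$ to its own result. This ends the current poll, and the later objects in its list stay unprocessed.
2. For each $p$, let $Q(p)$ consist of the first $s$ members of $N(p)$, or all of them if there are fewer. Poll the objects $j\in C\setminus S$, taking $k$ at a time. Each player $p$ sets $u(p)_j=1$ if $Q(p)$ backs $1$ on $j$, and $u(p)_j=0$ otherwise.

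---

**Figure 1: The Scan protocol.**

Once the answers to a poll are on the board, the leader can post all its coins up to the first heads in one round. Hence a poll, together with its possible audit, takes $O(1)$ rounds. Every poll in Step 1 processes at least one object, so a run contains at most $2n$ polls. Lemma 5 gives a much better bound.

We first show that polls and neighborhoods are reliable. The rest of the analysis of Scan is deterministic given those two facts.

### 6.3 Polling the Players

**Lemma 3.** *Condition on the history before a poll. Fix a set $N$ of players, a polled object $j$ and a bit $b$. Let $h$ be the number of honest $q\in N$ with $v(q)_j=b$. Outside a negligible event:*

1. *If $h\ge3s/5$, then $N$ backs $b$ on $j$.*
2. *If $h\le s/15$, then $N$ does not back $b$ on $j$.*

*Proof.* Each player is assigned to $j$ independently with probability $1/k$. For part (1), apply the lower tail bound to the $h$ honest players, with $\mu=3s/(5k)$ and $\delta=1/6$.

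For part (2), only those $h$ players and the dishonest players can count toward backing $b$. Together they form a fixed set of at most $s/15+s/3=2s/5$ players. Apply the upper tail bound to the number of them assigned to $j$, with $\mu=2s/(5k)$ and $\delta=1/4$.

In both cases the failure probability is at most $e^{-s/(120k)}\le e^{-L/120}$. $\square$

### 6.4 Finding Neighbors

**Lemma 4.** *Fix honest players $p$ and $q$. Each of the following holds outside a negligible event:*

1. *If $|v(p)-v(q)|\le L/\rho$, then $q\in N(p)$ throughout the run.*
2. *If $q\in N(p)$ at the end of Step 1, then $p$ and $q$ disagree on fewer than $4L/\rho$ objects of $C$.*

*Proof.* Consider the coins tossed for contested objects on which $p$ and $q$ disagree. An object enters $C$ before its coin is tossed. We may therefore regard these coins as read, in order, from a hidden infinite sequence of independent coins of bias $\rho$. At any time, the number of heads read is the distance between $p$ and $q$ on $S$.

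The first $L/\rho$ coins of the sequence contain at most $2L$ heads, except with probability $e^{-L/3}$. This gives part (1). The first $4L/\rho$ coins contain more than $2L$ heads, except with probability $e^{-L/2}$. This gives part (2). $\square$

Call a run *good* if the conclusions of Lemma 3 hold for every poll and every set $N(p)$ or $Q(p)$ consulted in it, and those of Lemma 4 hold for every pair of honest players. The sets consulted in a poll are determined before that poll begins. There are at most $2n$ polls, each involving $n$ sets, at most $n$ objects and two bits. Thus
$$\Pr[\text{the run is not good}]\le(4n^3+n^2)\,n^{-10}\le5n^{-7}.\tag{1}$$

### 6.5 Counting the Audits

Each audit separates two large sets of honest players that have rarely disagreed in earlier audits. If we keep only a random sample of the audits, each one has a fair chance of separating two players that have *never* disagreed before. That can happen only a limited number of times.

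**Lemma 5.** *A good run has at most $3500BL$ audits and fewer than $4000BL$ polls.*

*Proof.* Fix a good run, and let $j_1,\dots,j_a$ be its audited objects in order. When $j_t$ was declared contested, some neighborhood $N(r)$ backed both bits on it. By Lemma 3(2), $N(r)$ contained sets $A_t^0$ and $A_t^1$, each of more than $s/15$ honest players, whose opinions of $j_t$ are $0$ and $1$ respectively. These players posted truthfully, and their posts were within distance $2L$ of those of $r$. By the triangle inequality, any two of them disagree on at most $4L$ of $j_1,\dots,j_{t-1}$.

For the analysis only, choose a set $X$ of players by including each with probability $1/s$. Choose a set $Y$ of audited objects by including each with probability $\pi=1/(4L+1)$. All these choices are independent. Say that $j_t$ *splits* if $j_t\in Y$ and some two members of $X$ disagree on $j_t$ but agree on all earlier objects of $Y$.

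Go through $Y$ in order, grouping the members of $X$ by their opinions so far. Each object that splits increases the number of groups. So at most $|X|$ objects split.

Now fix $t$. The set $X$ misses $A_t^0$ with probability at most $e^{-1/15}\le15/16$, and likewise for $A_t^1$. These two sets are disjoint, so $X$ meets both with probability at least $1/256$. Given such an $X$, fix one of its members from each set. Then $j_t$ splits if $Y$ contains $j_t$ and none of the at most $4L$ earlier objects on which these two players disagree. This has probability at least $\pi(1-\pi)^{4L}\ge\pi/e$. Taking expectations,
$$\frac{a}{256e(4L+1)}\le\mathbb E|X|=\frac ns\le B,$$
and hence $a\le3500BL$.

In each of Steps 1 and 2, at most $\lceil n/k\rceil$ polls end without an audit. The total number of polls is therefore at most $a+2\lceil n/k\rceil<4000BL$. $\square$

### 6.6 Counting the Errors

**Lemma 6.** *In a good run, every honest player $p$ with $D_p\le L/\rho$ satisfies*
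$$|u(p)-v(p)|\le15D_p+60L/\rho .$$
*If $\rho=1$, the second term can be omitted.*

*Proof.* We use the following count twice. Let $Q$ be a set of at most $s$ players, at least $2s/3$ of them honest. Call an object *clear for $Q$* if at most $s/15$ honest members of $Q$ disagree with $p$ on it. In that case at least $2s/3-s/15=3s/5$ honest members agree with $p$. Suppose that each honest member of $Q$ disagrees with $p$ on at most $\Delta$ objects of a set $J$. Then there are at most $s\Delta$ such disagreements in total, so all but at most $15\Delta$ objects of $J$ are clear for $Q$.

*Objects outside $C$.* Choose a set $P$ of exactly $s$ players that contains $p$ and has diameter at most $D_p$. At least $2s/3$ of its members are honest, and by Lemma 4(1) these always belong to $N(p)$. All but at most $15D_p$ objects are clear for $P$. Let $j\notin C$ be clear for $P$. When $j$ is processed, $N(p)$ backs $v(p)_j$ by Lemma 3(1). Since $j$ is not contested, $N(p)$ does not back the other bit. Hence $u(p)_j=v(p)_j$.

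*Objects in $S$.* Player $p$ probes these itself and makes no errors on them. If $\rho=1$, then $C=S$ and we are done.

*Objects in $C\setminus S$.* The set $Q(p)$ either has $s$ members or contains all honest members of $P$. Either way, it has at least $2s/3$ honest members. By Lemma 4(2), each of them disagrees with $p$ on fewer than $4L/\rho$ objects of $C$. So all but at most $60L/\rho$ objects of $C$ are clear for $Q(p)$. If $j\in C\setminus S$ is clear for $Q(p)$, then Lemma 3 shows that $Q(p)$ backs $v(p)_j$ and not the other bit. Again $u(p)_j=v(p)_j$. $\square$

## 7. DISHONEST LEADERS

The players know neither an honest leader nor the right rate. They try a short list of leaders and a short list of rates, and select among the results.

### 7.1 Choosing a Committee

Let $m=\lfloor n/L\rfloor$, which is positive because $n\ge s\ge L$. Each player posts a uniformly random number in $\{1,\dots,m\}$. The *committee* consists of the players who posted the least popular of the $m$ numbers, with ties broken toward the smaller number.

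**Lemma 7.** *The committee has at most $2L$ members. Except with probability $n^{-9}$, one of them is honest.*

*Proof.* The least popular number is posted by at most $n/m\le2L$ players. At least $2n/3$ players are honest, so a given number is posted by no honest player with probability at most $(1-1/m)^{2n/3}\le e^{-2L/3}$. Thus, except with probability $n^{-9}$, every number is posted by an honest player. $\square$

### 7.2 The Complete Protocol

The complete protocol appears in Figure 2. The cutoff in Step 2 limits the cost that a dishonest leader can impose.

---

**algorithm** PollAndAudit

If $s<L$, probe every object and stop. Otherwise:

1. Choose a committee.
2. For each committee member $\ell$ and each $\rho\in\{2^{-i}:0\le i\le\lceil\log_2n\rceil\}$, run Scan($\rho$) afresh with leader $\ell$. Cut the run off if it would exceed $4000BL$ polls, and set any missing entries of $u(p)$ to $0$.
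3. Each player $p$ applies the procedure of Section 5.2 to its vectors $u(p)$, and outputs the result as $w(p)$.

---

**Figure 2: The PollAndAudit protocol.**

**Theorem 8.** *In the model of Section 2, with at most $n/(3B)$ dishonest players, PollAndAudit takes $O(B\log^3n+\log^5n)$ rounds, and hence at most that many probes per honest player. For all preference vectors, with probability at least $1-1/n$, every honest player $p$ satisfies*
$$|w(p)-v(p)|\le405\,D_p .$$
*In particular, it is an $O(B\log^{O(1)}n)$-budget protocol that is asymptotically optimal with respect to budget $B$.*

*Proof.* The case $s<L$ is immediate, so assume $s\ge L$. There are at most $K=2L(\lceil\log_2n\rceil+1)=O(\log^2n)$ runs. Each takes $O(BL)$ rounds, whatever its leader does. Selection takes at most $K^2L=O(\log^5n)$ rounds. This proves the bound on the cost.

By Lemma 7, except with probability $n^{-9}$, the committee has an honest member. Fix the first such member $\ell$. It uses fresh coins in each of its at most $n$ runs. By (1), except with probability $5n^{-6}$, all these runs would be good if allowed to finish. By Lemma 5, none of them is then cut off.

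Let $p$ be honest, and let $\rho$ be the largest listed rate with $\rho D_p\le L$. Such a rate exists because $D_p\le n$. Consider the run with leader $\ell$ and rate $\rho$. If $\rho=1$, Lemma 6 bounds the error of $u(p)$ by $15D_p$. Otherwise $2\rho D_p>L$, so $60L/\rho<120D_p$, and Lemma 6 bounds the error by $135D_p$.

Finally, $K\le2n^2$. By Lemma 2 and a union bound over the players, except with probability $4n^{-7}$, selection increases no honest player's error by more than a factor of three over its best candidate. The three failure probabilities sum to at most $10n^{-6}\le1/n$. $\square$

## 8. CONCLUSION

Collaborative scoring with up to $n/(3B)$ dishonest players can be done by polling each object and occasionally auditing a contested one. The proof rests on two counts: audits can split a sample of players only a few times, and a set of close players can outvote one of them on only a few objects.

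We have not tried to optimize the constants or the logarithmic factors. The argument also leaves open two questions raised in [10]. One is whether $O(B)$ probes suffice. The other is whether many more dishonest players can be tolerated. Our polls rely on the honest part of a group outnumbering all the dishonest players together, so a much larger coalition would call for a different way of counting votes.
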